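# GLOBAL OPTIMALITY OF GRADUATED SMOOTHING FOR CONSTRAINED CLASSIFICATION WITH MANY BIOMARKERS

Claude

*Autonomous unpublished manuscript*

Maximizing empirical sensitivity at a controlled specificity over linear combinations of biomarkers is a combinatorial problem. In practice the objective is smoothed, and a local optimizer is updated as the bandwidth shrinks. Whether such a scheme reaches the global maximum, which is what the statistical theory describes, has been an open question. In this article, we show that it does when the biomarkers are numerous. With $k$ biomarkers and $n$ subjects, the maximum exceeds the empirical utility of the ideal combination by a margin of order $(k/n)^{2/3}$. Graduated Gaussian smoothing recovers a fraction $1-o_p(1)$ of this margin, in polynomial time and whichever local maximizers it meets. The result holds for $\log n\ll k\ll n/(\log n)^3$, in a model with nonparametric informative factors and Gaussian noise factors, from any start in the population basin of the optimum. It extends to the maximum score estimator, and it fails in fixed dimension.

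*Keywords and phrases:* Cube root asymptotics, Graduated nonconvexity, Maximum score estimator, Sensitivity, Specificity, Spin glass.

**1. Introduction.** A diagnostic test is commonly judged by its sensitivity at a required specificity, or the reverse. Huang and Sanda (2022) proposed to combine biomarkers by maximizing the empirical version of this utility over all linear combinations. Their estimator needs no model for disease risk and obeys the cube root asymptotics of Kim and Pollard (1990). Later work has addressed accuracy prediction and tighter control of the constraint (Huang, 2026a,b). The limit theory describes a global maximizer, or a point within $o_p(n^{-2/3})$ of the maximum in objective value.

Such a point is hard to find. Minimizing the number of misclassifications by a hyperplane is NP-hard even approximately (Guruswami and Raghavendra, 2009), and exact methods (Florios and Skouras, 2008; He and Little, 2023) can take time exponential in the dimension. Huang and Sanda therefore smoothed the indicator function, computed a local optimizer, and repeated with ever smaller bandwidths. They suggested, without proof, that gradual shrinking favors the global optimum. They also listed computation with high-dimensional biomarkers as an open topic.

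The device is known as graduated nonconvexity (Blake and Zisserman, 1987). Its analyses either bound the final value without showing optimality (Mobahi and Fisher, 2015), or assume that successive optima lie in overlapping regions of strong convexity (Hazan, Levy and Shalev-Shwartz, 2016). For cube root problems in growing dimension, Mukherjee, Banerjee and Ritov (2021) obtained rates for the exact maximizer, and Feng, Ning and Zhao (2022) gave an algorithm for a smoothed estimator at a fixed bandwidth. Neither computes the unsmoothed maximum. Statistical accuracy is no substitute, since even the ideal combination misses that maximum by the full cube root margin.

In this article, we prove that graduated Gaussian smoothing attains the global maximum up to $o_p\{(k/n)^{2/3}\}$. At small bandwidths the objective is not strongly concave along the path, so a different mechanism is at work. By the heat equation, the gain from shrinking the bandwidth is determined by the center of the Hessian spectrum. In high dimension that spectrum has a known width, and at a local maximizer it must lie below zero. Hence every local maximizer gains at least at a known rate. We show that this guaranteed gain exhausts all that is available.

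The closest earlier work is in spin glass theory. Subag (2021) used uniform control of the Hessian spectrum to reach the ground state of certain spherical models, and that idea underlies Lemma 3.1; see Sellke (2024) for external fields. Message passing algorithms for perceptron-type problems with $n$ proportional to $k$ are given by El Alaoui and Sellke (2022) and Montanari and Zhou (2024). Those algorithms are designed from the solution of a variational problem, and their global optimality rests on unproved hypotheses. Ours uses no model parameters. Lemma 3.2 adapts first moment counts of critical points (Fyodorov, 2004; Belius et al., 2022; Huang and Sellke, 2023). Lemma 3.3 relies on the ground state formula of Chen and Sen (2017), through connections related to those in Klimovsky (2012) and Abbara et al. (2020).

Section 2 describes the problem and the algorithm. Section 3 establishes global optimality. Section 4 treats running time, the maximum score estimator, and fixed dimension. Section 5 discusses limitations, and the Appendices contain the proofs.

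**2. The problem and graduated smoothing.** Let $M_d=(M_{d,1},M_{d,-1}^\top)^\top\in\mathbb R^k$ be the biomarkers of a case ($d=1$) or control ($d=0$). We observe independent samples of sizes $n_1$ and $n_0$, with $n=n_1+n_0$. Write $\hat E$ for a sample average, $|\cdot|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function.

2.1. *Empirical utility maximization.* Take the first biomarker as the anchor and put $m_d(h)=M_{d,1}+h^\top M_{d,-1}$. Fix a specificity $\rho\in(0,1)$, and let $\tau(h)$ be the $\rho$-quantile of $m_0(h)$. The constrained sensitivity is
$$\phi(h)=\Pr\{m_1(h)>\tau(h)\}.$$
Let $\eta$ maximize $\phi$, and let $\hat\eta$ maximize its empirical counterpart $\hat\phi$.

2.2. *Graduated smoothing.* For $\sigma>0$, define
$$\hat F_{d,\sigma}(t;h)=\hat E\,\Phi\Big\{\frac{t-m_d(h)}{\sigma}\Big\},\qquad \hat\phi_\sigma(h)=1-\hat F_{1,\sigma}\{\hat\tau_\sigma(h);h\},$$
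where $\hat\tau_\sigma(h)$ solves $\hat F_{0,\sigma}(t;h)=\rho$. Meisner et al. (2021) used smoothing of this kind at a single bandwidth. The value $\sigma=0$ refers to the unsmoothed quantities.

> **Algorithm 1.** *Input:* an initial value $h_{-1}$ and a tolerance $\varepsilon$.
>
> Put $\sigma_j=(k/n)^{1/4}(1-1/\log n)^j$, and let $N$ be the last index with $\sigma_N\ge(k/n)^{1/2}$. For $j=0,\dots,N$, find any $h_j$ such that
> $$\hat\phi_{\sigma_j}(h_j)\ge\hat\phi_{\sigma_j}(h_{j-1}),\qquad|\nabla\hat\phi_{\sigma_j}(h_j)|\le\varepsilon,\qquad\nabla^2\hat\phi_{\sigma_j}(h_j)\preceq\varepsilon I.\tag{1}$$
>
> *Output:* $h_N$.

There are $O\{(\log n)^2\}$ stages. Any sequence satisfying (1) is called a *run*, and a point satisfying the last two inequalities is an *approximate local maximizer*. Throughout, $\varepsilon=n^{-C_0}$ for a sufficiently large absolute constant $C_0$.

2.3. *A heat equation identity.* Index all subjects by $i$, and put $e_i=\{\hat\tau_\sigma(h)-m_i(h)\}/\sigma$. Let $\hat\lambda=\partial_t\hat F_{1,\sigma}/\partial_t\hat F_{0,\sigma}$, evaluated at $\hat\tau_\sigma(h)$. Set $\hat c_i=\hat\lambda/n_0$ for controls and $\hat c_i=-1/n_1$ for cases, and define
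$$g_i=\hat c_i\Phi'(e_i)/\sigma,\qquad w_i=\hat c_i\Phi''(e_i)/\sigma^2,\qquad y=-\sum_iw_i,\qquad\hat J=\Big(k\sum_iw_i^2\Big)^{1/2}.$$
With $\hat\lambda$ frozen at its current value, $\hat\phi_\sigma=1-\hat\lambda\rho+\sum_i\hat c_i\Phi(e_i)$ identically in $(h,\sigma)$. Since $\sum_ig_i=0$ at the current point, differentiation gives
$$\nabla\hat\phi_\sigma=-\sum_ig_iM_{i,-1},\qquad\nabla^2\hat\phi_\sigma=\sum_iw_i(M_{i,-1}-\nabla\hat\tau_\sigma)^{\otimes2},\qquad\partial_\sigma\hat\phi_\sigma=-\sigma y,\tag{2}$$
where $v^{\otimes 2}=vv^\top$. The same weights thus govern the Hessian and the effect of the bandwidth.

**3. Asymptotic theory.** We bound the value of every run from below in two steps, and then bound the global maximum from above. The two bounds coincide. Write $r=(k/n)^{1/3}$.

3.1. *Conditions and the critical bandwidth.*

CONDITION 1 (Sizes and dimension). As $n\to\infty$, $n_1/n_0\to\gamma\in(0,\infty)$, $k/\log n\to\infty$, and $k(\log n)^3/n\to0$.

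CONDITION 2 (Informative and noise factors). For a fixed $q\ge0$ and $p=k-1-q\ge1$, there is an affine bijection $h\mapsto(\theta,a)\in\mathbb R^q\times\mathbb R^p$ such that
$$m_d(h)=S_d+\theta^\top T_d+a^\top Z_d,\qquad d=1,0.$$
The linear parts of the bijection and its inverse have norm at most $n$. The vector $Z_d$ is standard normal and independent of $(S_d,T_d)$. The latter has a fixed positive density whose partial derivatives of orders $0$ to $4$ are continuous and decay exponentially.

The algorithm is given neither the bijection nor the densities. No logistic or single-index model is assumed. All four simulation scenarios of Huang and Sanda (2022) satisfy Condition 2, with any number of their noninformative biomarkers added. The condition makes $\phi(h)$ a fixed function $\phi(\theta,v)$ of $\theta$ and $v=|a|^2$.

CONDITION 3 (Population basin). For some fixed $\phi_0$, the set $\{(\theta,v):v\ge0,\ \phi(\theta,v)\ge\phi_0\}$ is compact. The only stationary point of $\phi$ in $\mathcal B=\{h:\phi(h)\ge\phi_0\}$ is $\eta$, and the Hessian there is negative definite. For a fixed $\delta_0>0$, $\phi(h_{-1})\ge\phi_0+\delta_0$ with probability tending to 1.

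This condition concerns only the population objective, and $h_{-1}$ may depend on the data. When $\eta$ is a well-separated, nondegenerate maximizer, any start in a fixed small neighborhood of $\eta$ qualifies.

From now on we identify $h$ with $(\theta,a)$. By symmetry, $a=0$ at $\eta$. We may therefore redefine $S_d$ and translate $\theta$ so that $\eta=0$ and $\tau(\eta)=0$. Let $f_d$ be the density of $S_d$, and put
$$\lambda=\frac{f_1(0)}{f_0(0)},\qquad H=f_1'(0)-\lambda f_0'(0),\qquad\omega=\frac{f_1(0)}{n_1}+\frac{\lambda^2f_0(0)}{n_0}.$$
Then $H>0$, and for a fixed positive definite matrix $\Gamma$,
$$\phi(\eta)-\phi(h)=Q(h)+o(|h|^2),\qquad Q(h)=(\theta^\top\Gamma\theta+H|a|^2)/2.$$
Define the *critical bandwidth* $\sigma_*$, which is of order $r$, and a spectral scale $J$ by
$$\sigma_*=\Big(\frac{k\omega}{4\sqrt\pi H^2}\Big)^{1/3},\qquad J(\sigma)=H(\sigma_*/\sigma)^{3/2}.$$

3.2. *Lower bounds for local maximizers.* Let $\mu_{sc}$ be the semicircle law on $[-2,2]$, and let $W_1$ be the Wasserstein distance.

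**LEMMA 3.1.** *Under Conditions 1–3, the following holds with probability tending to 1, uniformly over $h\in\mathcal B$ and $\sigma\in[\sigma_N,\sigma_0]$. The matrix $\{\nabla^2\hat\phi_\sigma(h)+yI\}/\hat J$, compressed to some subspace of codimension at most $q+2$, has spectral distribution within $o(1)$ of $\mu_{sc}$ in $W_1$. Consequently, at every approximate local maximizer in $\mathcal B$,*
$$y\ge\{2-o(1)\}\hat J.\tag{3}$$

By (2), this bounds the gain from shrinking $\sigma$ from below. The next result supplies the value from which the gain accumulates.

**LEMMA 3.2.** *Under Conditions 1–3, let $\sigma$ be deterministic with $\sigma/\sigma_*\to1$. Uniformly over approximate local maximizers $h\in\mathcal B$ of $\hat\phi_\sigma$,*
$$\hat\phi_\sigma(h)-\hat\phi(\eta)=\{1/2+o_p(1)\}H\sigma_*^2,\qquad\phi(\eta)-\phi(h)=\{1+o_p(1)\}H\sigma_*^2.$$

3.3. *Global optimality.* The upper bound makes no reference to an algorithm.

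**LEMMA 3.3.** *Under Conditions 1–3, for each fixed $R$ and uniformly over $|h|\le Rr$,*
$$\hat\phi(h)-\hat\phi(\eta)\le6H\sigma_*^2\Big(\frac{|a|^2}{3\sigma_*^2}\Big)^{1/4}-Q(h)+o_p(r^2).$$

**THEOREM 3.4.** *Suppose that Conditions 1–3 hold. Uniformly over all runs of Algorithm 1,*
$$\hat\phi(h_N)\ge\max_h\hat\phi(h)-o_p\{(k/n)^{2/3}\}.\tag{4}$$
*More precisely, for $h=h_N$ as well as $h=\hat\eta$,*
$$\hat\phi(h)-\hat\phi(\eta)=\{9/2+o_p(1)\}H\sigma_*^2,\qquad\phi(\eta)-\phi(h)=\{3/2+o_p(1)\}H\sigma_*^2.\tag{5}$$
*Moreover, uniformly over $j$ with $\sigma_j\le\sigma_*$, both $\hat\phi_{\sigma_j}(h_j)$ and $\max_h\hat\phi_{\sigma_j}(h)$ equal*
$$\hat\phi(\eta)+\{9/2-4(\sigma_j/\sigma_*)^{1/2}+o_p(1)\}H\sigma_*^2.\tag{6}$$

Inequality (4) is the growing-dimension form of the near-maximizer requirement in theorem 3.5 of Huang and Sanda (2022). By (5), the computed combination has the same apparent and predictive performance as the exact one, to the cube root order. By (6), a run follows the global maximum at every stage below $\sigma_*$.

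REMARK 1. The proof shows that (3) is asymptotically an equality along a run, outside a subset of $[0,\sigma_*]$ of length $o_p(\sigma_*)$. Otherwise the run would exceed the global maximum. The bulk of the Hessian spectrum therefore extends to zero, so strong concavity near the iterates cannot explain the result.

**4. Computational implications.** A simple way to achieve (1) is to take steps of length $\varepsilon^2$ in the original coordinates until it holds. Move along the gradient if its norm exceeds $\varepsilon$. Otherwise move along a leading eigenvector of the Hessian, oriented so as not to oppose the gradient. Each step needs the root of a monotone scalar equation, the sums in (2), and one eigenvector.

**PROPOSITION 4.1.** *Under Conditions 1–3, with probability tending to 1, this implementation stops after at most $3(N+1)\varepsilon^{-5}$ steps, a number polynomial in $n$.*

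Any faster solver that achieves (1) may be substituted. The theory also covers cost-weighted empirical risk minimization, that is, the maximum score estimator of Manski (1975).

**COROLLARY 4.2.** *Fix $\lambda>0$, and apply Algorithm 1 to $(h,t)\mapsto\lambda\hat F_{0,\sigma}(t;h)-\hat F_{1,\sigma}(t;h)$. Suppose that Conditions 1 and 2 hold, and that Condition 3 holds for the corresponding population objective, with $(\theta,t)$ in place of $\theta$. Then Theorem 3.4 and Proposition 4.1 hold for this objective.*

Growth of the dimension cannot be dispensed with.

**PROPOSITION 4.3.** *Let $k$ be fixed, let $n_1/n_0\to\gamma\in(0,\infty)$, and suppose that Conditions 2 and 3 hold. With probability bounded away from 0 for large $n$, some run has $\hat\phi(h_N)\le\max_h\hat\phi(h)-(k/n)^{2/3}$.*

**5. Discussion.** With many biomarkers, graduated smoothing solves the empirical utility maximization problem to the order at which cube root theory operates. The guarantee holds for every run, and it is lost in fixed dimension.

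The theorem concerns computation, and it does not say that exact maximization is best for prediction. By Lemma 3.2 and (5), continuing from $\sigma_*$ to the end increases the performance deficiency by half. Under smooth distributions there is thus reason to stop early, in line with Horowitz (1992). Also, (4) compares objective values. We do not claim that $h_N-\hat\eta=o_p(r)$.

Algorithm 1 differs from the implementation of Huang and Sanda (2022), which uses a ramp function, the concave-convex procedure, and a fixed shrinking factor. Identity (2) is special to the Gaussian kernel, and we have no corresponding result for the ramp. Our tolerance is conservative, and no finite-sample evaluation is attempted.

Finally, the noise factors are Gaussian with a common covariance. Non-Gaussian noise, covariances that differ in a growing number of directions, and $k\to\infty$ with $k=O(\log n)$ remain open.

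## APPENDIX A: UNIFORM ESTIMATES

Below, $c$ and $C$ are positive constants depending on the fixed quantities in the conditions. The symbol $C_1$ denotes absolute constants, and $C_0$ is large relative to them. In the coordinates $(\theta,a)$, the tolerance in (1) is at most $n^2\varepsilon$.

Put $F_d(t;\theta,v)=\Pr(S_d+\theta^\top T_d+v^{1/2}\zeta\le t)$, with $\zeta$ an independent standard normal. Then $E\hat F_{d,\sigma}(t;h)=F_d(t;\theta,|a|^2+\sigma^2)$ and $2\partial_vF_d=\partial_t^2F_d$. By Condition 2, $F_d$, $\tau(\theta,v)$ and $\phi(\theta,v)$ are twice continuously differentiable on $v\ge0$.

A common shift of $T_0$ and $T_1$ changes neither $\phi$ nor $\hat\phi_\sigma$. Choose it so that $\nabla_\theta F_0(0;0,0)=0$. Let
$$L=\lambda F_0-F_1,\qquad\hat L_\sigma=\lambda\hat F_{0,\sigma}-\hat F_{1,\sigma},\qquad B_n=1-\lambda\rho+\hat L_0(0;0).$$
Since $\phi=1-\lambda\rho+L(\tau;\theta,v)$ is stationary in $\theta$ at the origin, we have there
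$$\partial_tL=0,\quad\nabla_\theta F_d=0,\quad\nabla_\theta\tau=0,\quad\partial_t^2L=2\partial_vL=-H,\quad\nabla_\theta^2L=-\Gamma.\tag{7}$$
Integrating out $S_d$ first gives, for nonnegative $\chi$ and $\psi$,
$$E\Big[\chi\Big\{\frac{t-m_d(h)}\sigma\Big\}\psi(T_d,Z_d)\Big]\le C\sigma\int\chi(e)\,de\int\exp(-c|u|)\,E\psi(u,Z_d)\,du.\tag{8}$$
In the same way, the indicators $I\{m_d(h)\le t\}$ at two points $z=(h,t)$ and $z'$ differ with probability at most $C|z-z'|$.

Let $\mathcal K$ be a ball of fixed radius containing all points within distance 1 of $\mathcal B$. Put $\Delta_\sigma=\{k\log n/(n\sigma)\}^{1/2}$. Condition 1 gives $r\log n\to0$ and $\Delta_{\sigma_N}\to0$.

**LEMMA A.1.** *With probability tending to 1, the following hold uniformly.*

(i) *For $\sigma\le\sigma_0$ and all $h$, $\hat\phi_\sigma(h)=\phi(\theta,|a|^2+\sigma^2)+o(1)$. On $\mathcal K$, $\hat\tau_\sigma(h)=\tau(\theta,|a|^2+\sigma^2)+O(r^{3/2})$.*

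(ii) *On $\mathcal K\times[\sigma_N,\sigma_0]$, the derivatives of $\hat\tau_\sigma$, $\hat\phi_\sigma$ and $w_i$ in $(h,\sigma)$ up to order three are at most $n^{C_1}$, and*
$$|y|+|\partial_\sigma^2\hat\phi_\sigma|\le C(1+\Delta_\sigma/\sigma),\qquad\sum_iw_i^2\asymp\frac1{n\sigma^3},\qquad\max_i|w_i|\le\frac C{n\sigma^2}.$$
*If $h\to0$, then $\hat J/J(\sigma)\to1$ and $k\sum_ig_i^2=\{2+o(1)\}\sigma^2J(\sigma)^2$.*

(iii) *Let $\sigma\asymp r$. Approximate local maximizers in $\mathcal B$ have $|h|\le C\Delta_\sigma$. For $|h|\le2C\Delta_\sigma$,*
$$\hat\tau_\sigma=o(r),\qquad\nabla\hat\phi_\sigma=\nabla_h\hat L_\sigma(\hat\tau_\sigma;h)+o(r),\qquad y=-\partial_t^2\hat L_\sigma(\hat\tau_\sigma;h)+o(1).$$

PROOF. (i) The VC bound for halfspaces and the bounded differences inequality give $\sup|\hat F_{d,0}-E\hat F_{d,0}|\le Cr^{3/2}$ with probability tending to 1. Smoothing averages over $t$, so the bound holds for all $\sigma$. Thus the interval between $\hat\tau_\sigma$ and $\tau$ has probability $O(r^{3/2})$ under $F_0$. Its probability under $F_1$ is $o(1)$, because the likelihood ratio is a fixed integrable function of $(S,T)$. On $\mathcal K$, the control density near $\tau$ is bounded below, which gives the second claim.

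(ii) Let $K(e)$ be one of $e^j\Phi'(e)$ with $0\le j\le3$, $\Phi'(e)^2$, or $\Phi''(e)^2$. Apply Bernstein's inequality, using (8), on an $n^{-C_1}$-net of $(h,t,\sigma)$ with $t$ bounded. The net has $\exp(Ck\log n)$ points. With probability tending to 1 all factor vectors have norm at most $n$, so the bounds extend off the net:
$$\sigma^{-1}\hat EK\Big\{\frac{t-m_d(h)}\sigma\Big\}=\partial_tF_d(t;\theta,|a|^2)\int K+O(\sigma+\Delta_\sigma).\tag{9}$$
In particular $\partial_t\hat F_{0,\sigma}\ge c$ at $\hat\tau_\sigma$, and implicit differentiation gives the polynomial bounds. The claims on $y$, $w_i$ and $g_i$ follow from
$$\int\Phi''=0,\qquad\int(\Phi'')^2=\frac1{4\sqrt\pi},\qquad\int(\Phi')^2=\frac1{2\sqrt\pi}.$$
Finally, $b=\partial_\sigma\hat\tau_\sigma$ is bounded by (9). Differentiating as in (2),
$$\partial^2_\sigma\hat\phi_\sigma=\sigma^{-2}\sum_i\hat c_iK_b(e_i),\qquad K_b(e)=\frac{d}{de}\{(b-e)^2\Phi'(e)\}.$$
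Since $\int K_b=0$, (9) gives the stated bound.

(iii) The same argument, with a net of directions added, gives $|\nabla_h\hat F_{d,\sigma}-E\nabla_h\hat F_{d,\sigma}|\le C\Delta_\sigma$. Bernstein's moment condition follows from (8). Hence
$$\nabla\hat\phi_\sigma=\hat\lambda\nabla_h\hat F_{0,\sigma}-\nabla_h\hat F_{1,\sigma}=\nabla\phi+O(\Delta_\sigma).$$
Condition 3 implies $|\nabla\phi(h)|\ge c|h|$ on $\mathcal B$, which proves the first claim. For $|h|\le2C\Delta_\sigma$, part (i) and (7) give $\hat\tau_\sigma=O(r^2\log n+r^{3/2})$. Also $\hat\lambda-\lambda$ and $\nabla_h\hat F_{0,\sigma}$ are $O(\Delta_\sigma)$, and $\partial_t^2\hat F_{0,\sigma}=O(\Delta_\sigma/\sigma)$. It remains to note that $\Delta_\sigma^2\asymp r^2\log n=o(r)$. □

Let $G(h,t)$ be $\hat L_0(t;h)-\hat L_0(0;0)$ minus its expectation. For $r\le R\le1$ and $0<\delta\le1$,
$$E\sup_{|z|,|z'|\le R,\ |z-z'|\le\delta R}|G(z)-G(z')|\le Cr^{3/2}\{\delta R\log(3/\delta)\}^{1/2}+Cr^3\log^2(1/r).\tag{10}$$
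To see this, chain along Euclidean nets of radii $2^{-j}R$, from $\delta R$ down to $r^3$. By Bernstein's inequality, level $j$ contributes at most $C\{r^3(j+1)2^{-j}R\}^{1/2}+Cr^3(j+1)$. What remains involves symmetric differences of halfspaces with probability $O(r^3)$. Their largest empirical measure has mean $O\{r^3\log(1/r)\}$, by the relative deviation inequality for VC classes (Vapnik, 1998).

Sum (10) with $\delta=1$ over $R=2^lr$, with weights $2^{-l}$, and use the VC bound for $|z|\ge1/2$. This gives
$$\sup_z\frac{|G(z)|}{r(r+|z|)}=O_p(1).\tag{11}$$

**LEMMA A.2.** *Fix $R$. Uniformly over $\sigma\in[0,2r]$, the points with $\hat\phi_\sigma(h)\ge B_n-Rr^2$ have $|h|=O_p(r)$. Uniformly also over $|h|\le Rr$,*
$$\hat\phi_\sigma(h)-B_n=\int G(h,\sigma e)\,d\Phi(e)-Q(h)-H\sigma^2/2+o_p(r^2).\tag{12}$$
*In particular, $\hat\phi(\eta)=B_n+o_p(r^2)$, and $\hat\phi_{\sigma_N}=\hat\phi+o_p(r^2)$ on $|h|\le Rr$. These statements also hold for fixed $k$.*

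PROOF. By the definition of $\hat\tau_\sigma$,
$$\hat\phi_\sigma(h)-B_n=L(\hat\tau_\sigma;\theta,|a|^2+\sigma^2)-L(0;0,0)+\int G(h,\hat\tau_\sigma+\sigma e)\,d\Phi(e)+O(r^3).$$
The remainder occurs only for $\sigma=0$, where we use that almost surely at most $k$ controls lie on a hyperplane. On $\mathcal K$ we have $\hat\tau_\sigma=O(|h|^2)+O_p(r^{3/2})$. By (7), the difference of the $L$ terms is $-Q(h)-H\sigma^2/2+o_p(|h|^2+r^2)$ as $h\to0$.

A point with $\hat\phi_\sigma(h)\ge B_n-Rr^2$ is $o_p(1)$ by Lemma A.1(i). Then (11) yields $c|h|^2\le O_p(1)\,r(r+|h|)$, which is the first claim. For (12), remove $\hat\tau_\sigma=o_p(r)$ from the integral, using (10) for bounded $e$ and (11) for the tails. The same argument removes $\sigma_Ne$. Only (10), (11) and the in-probability version of Lemma A.1(i) were used, and these do not need $k\to\infty$. □

## APPENDIX B: PROOFS OF RESULTS IN SECTION 3

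PROOF OF LEMMA 3.1. Fix $(h,\sigma)$ with $a\neq0$, and condition on all $(S_i,T_i,a^\top Z_i)$. This determines $w=(w_i)$. By Lemma A.1, we need only consider weights with $|w|^2/\|w\|_\infty^2\ge cn\sigma$. The components of the $Z_i$ orthogonal to $a$ form an $n\times(p-1)$ standard normal matrix $\mathsf Z$. With $\mathsf D=\operatorname{diag}(w)$, let $\mu$ be the spectral distribution of
$$\mathsf B=(\mathsf Z^\top\mathsf D\mathsf Z+yI)/\hat J.$$

We first identify the limit by moments, as Bai and Yin (1988) did for equal weights. Expand $k^{-1}E\operatorname{tr}\mathsf B^m$ in joint cumulants of the entries, indexed by partitions of the $m$ factors. Singletons vanish. A block of size $l\ge2$ contributes $O(\sum_i|w_i|^l/\hat J^l)$. It vanishes unless each index value occurs in it an even number of times, so it involves at most $l$ distinct values.

For a partition with $b$ blocks, the incidence graph of blocks and index values is connected and has at most $m$ edges. There are thus at most $m+1-b$ distinct values, and the partition contributes
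$$O\{(k^{1/2}\|w\|_\infty/|w|)^{m-2b}\}.$$
This tends to 0 unless all blocks are pairs. The pairs give the moments of the Gaussian orthogonal ensemble with off-diagonal variance $1/k$. Hence $E\mu\to\mu_{sc}$ in all moments.

Next, Chevet's inequality gives $E\|\mathsf D\mathsf Z\|\le|w|+k^{1/2}\|w\|_\infty$. By Gaussian concentration, the event $\Omega=\{\|\mathsf D\mathsf Z\|\le3|w|\}$ fails with probability at most $\exp(-cn\sigma)$. On $\Omega$, the map $\mathsf Z\mapsto\mathsf B$ is $6k^{-1/2}$-Lipschitz in Frobenius norm. By the Hoffman–Wielandt inequality, $\mathsf Z\mapsto\mu$ is then $(C/k)$-Lipschitz in $W_1$.

Any 1-Lipschitz functional of $\mu$ can therefore be extended from $\Omega$ to a $(C/k)$-Lipschitz function of $\mathsf Z$, to which Gaussian concentration applies. Using integrals of bounded Lipschitz functions and the second moment bound, we obtain $W_1(\mu,\mu_{sc})\to0$ in probability. Using $W_1(\mu,\mu_{sc})$ itself, we obtain for fixed $\delta>0$ and large $n$
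$$\Pr\{W_1(\mu,\mu_{sc})>\delta\}\le2\exp(-c\delta^2k^2)+\exp(-cn\sigma).$$
Both $k^2$ and $n\sigma_N$ dominate $k\log n$. So $W_1(\mu,\mu_{sc})\le\delta$ simultaneously on an $n^{-C_1}$-net of $\mathcal K\times[\sigma_N,\sigma_0]$ with $a\ne0$, with probability tending to 1.

By (2), the Hessian agrees with $\hat J\mathsf B-yI$ as a quadratic form on the noise directions orthogonal to $a$ and $\nabla\hat\tau_\sigma$. The last restriction changes the spectral distribution function by $O(1/k)$, by interlacing. All eigenvalues of $\mathsf B$ are at most $2+k\delta$ in absolute value, so $W_1$ changes by $O(\delta+1/k)$. Lemma A.1(ii) extends the conclusion off the net, using the subspace of the nearest net point. The largest eigenvalue of the Hessian is thus at least $\{2-o(1)\}\hat J-y$. Since $n^2\varepsilon=o(\hat J)$, (3) follows. □

PROOF OF LEMMA 3.2. An exceptional local maximizer creates a set of definite volume on which the gradient is small. We show that the expected weighted volume is too small for this to occur.

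For deterministic $(h,t)$ with $a\ne0$, put $x=|a|/\sigma$ and $\vartheta=\theta/\sigma$. Define
$$U_0=\frac{\hat L_\sigma(t;h)-\hat L_0(0;0)}{H\sigma^2},\quad U_1=\frac{a^\top\nabla_a\hat L_\sigma}{|a|H\sigma},\quad U_2=-\frac{\partial_t^2\hat L_\sigma}H,\quad U_3=\frac{\nabla_\theta\hat L_\sigma}{H\sigma}.$$
At $t=\hat\tau_\sigma(h)$ we have $H\sigma^2U_0=\hat\phi_\sigma(h)-B_n$. By Lemma A.2 it suffices, for each $\delta>0$, to rule out approximate local maximizers in $\mathcal B$ with
$$|x-\sqrt2|+|\vartheta|+|U_0-1/2|\ge2\delta.\tag{13}$$

*Step 1: volume.* Suppose that $h$ is such a point, on the events of Lemmas A.1 and 3.1. Then $\hat J=H+o(1)$ and $y\ge2H-o(1)$. Fix $\kappa>0$ and put $D=\kappa I-\nabla^2\hat\phi_\sigma(h)$, which is positive definite. Apply Fischer's determinant inequality with the subspace of Lemma 3.1, whose complement contributes $O(\log n)=o(k)$. This gives
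$$k^{-1}\log\det D\le\int\log(y+2\kappa-Hs)\,d\mu_{sc}(s)+o(1)\le\log H+\frac{y+2\kappa}H-\frac32+o(1).\tag{14}$$
The second inequality is the tangent bound at $y+2\kappa=2H$. It uses $\int\log(2-s)\,d\mu_{sc}=1/2$ and $\int(2-s)^{-1}d\mu_{sc}=1$.

Let $V_j$ be the volume of a ball of radius $\varepsilon^{1/2}$ in $\mathbb R^j$. The ellipsoid $\{h+u:|Du|\le\varepsilon^{1/2}\}$ has volume $V_{k-1}/\det D$. Round $\hat\tau_\sigma(h)$ to a multiple $t$ of $n^{-10}$, and note that $|\nabla^2\hat\phi_\sigma(h)u|\le|Du|$. By Taylor's formula and Lemma A.1, there is a deterministic $\delta_n\to0$ such that $|t|\le\delta_nr$ and, almost everywhere on the ellipsoid, $U_2=y+o(1)$ and these events occur:
$$\mathcal A_1:\quad|\nabla\hat\phi_\sigma|\le(1+1/k)\varepsilon^{1/2},\qquad k\sum_ig_i^2\ge(2-\delta_n)H^2\sigma^2;$$
$$\mathcal A_2:\quad|U_1|+|U_3|\le\delta_n,\qquad|x-\sqrt2|+|\vartheta|+|U_0-1/2|\ge\delta.$$
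Summing over multiples $t$ of $n^{-10}$ with $|t|\le\delta_nr$, define
$$\mathcal N=\frac{H^k}{V_{k-1}}\sum_t\int_{|h|\le2C\Delta_\sigma}I(\mathcal A_1\cap\mathcal A_2)\exp\{k(U_2-3/2)\}\,dh.$$
By (14), a point satisfying (13) forces $\mathcal N\ge\exp\{-2\kappa k/H-o(k)\}$. We shall prove $E\mathcal N\le\exp(-ck)$ with $c>0$ free of $\kappa$. Markov's inequality with small $\kappa$ then completes the proof.

*Step 2: conditioning.* Given all $(S_i,T_i,a^\top Z_i)$, the $g_i$ and $U_0,\dots,U_3$ are determined. By (2), the $p-1$ noise components of $\nabla\hat\phi_\sigma$ orthogonal to $a$ are independent $N(0,\sum_ig_i^2)$ variables. The conditional probability of $\mathcal A_1$ is therefore at most
$$V_{p-1}(4\pi H^2\sigma^2/k)^{-(p-1)/2}\exp\{o(k)\}.$$
The sphere of radius $|a|$ in $\mathbb R^p$ has area $(2\pi|a|^2/k)^{(p-1)/2}\exp\{k/2+o(k)\}$. The ratio $V_{p-1}/V_{k-1}$, the number of values of $t$, and the ranges of $\theta$ and $|a|$ contribute at most a polynomial in $n$. It is thus enough to show that
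$$\Lambda=\frac{p-1}{2k}\log\frac{x^2}2-1+\frac1k\log E\{I(\mathcal A_2)\exp(kU_2)\}\tag{15}$$
is eventually below a negative constant, uniformly in $(h,t)$.

*Step 3: exponential moments.* Let $c_i$ be $\hat c_i$ with $\lambda$ in place of $\hat\lambda$. Then $U_l=(H\sigma^2)^{-1}\sum_ic_iu_{l,i}$, where, with $e=\{t-m(h)\}/\sigma$ and $\zeta=a^\top Z/|a|$,
$$u_0=\Phi(e)-I(S\le0),\quad u_1=-\zeta\Phi'(e),\quad u_2=-\Phi''(e),\quad u_3=-T\Phi'(e).$$
Note that $k|c_i|/(H\sigma^2)=O(r)$. Apply to each summand the bound
$$\log E\exp(X)\le EX+EX^2/2+E\{|X|^3\exp|X|\}.$$
By (8), the cubic terms total $O(nr^3\sigma)=o(k)$. Thus, for bounded $b=(b_0,b_1,1,b_3)$,
$$\frac1k\log E\exp(kb^\top U)\le b^\top EU+\frac12b^\top\Sigma b+o(1),\qquad\Sigma=\frac k{H^2\sigma^4}\sum_ic_i^2Eu_iu_i^\top.\tag{16}$$
We take $b_0\ne0$ only when $x$ and $\vartheta$ are bounded, in which case $E|u_0|=O(\sigma)$ as required. By (7),
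$$EU_1=-x\{1+o(1)\},\qquad EU_2\to1,\qquad EU_3=-\Gamma\vartheta/H+o(1+|\vartheta|).$$
Change variable from $S$ to $e$, and use $h\to0$ and $k\omega/(H^2\sigma^3)\to4\sqrt\pi$. Dominated convergence gives $\Sigma_{11}\to2$, $\Sigma_{22}\to1$ and $\Sigma_{33}=O(1)$. Since $E\zeta=0$ and $\int\Phi'\Phi''=0$, it also gives $\Sigma_{12},\Sigma_{13},\Sigma_{23}\to0$.

Suppose in addition that $(x,\vartheta)\to(\sqrt2,0)$. Then $I(S\le0)$ becomes $I(e\ge-\sqrt2\zeta)$ in the limit. Hence $EU_0\to-3/2$, $\Sigma_{00}=O(1)$, and
$$\Sigma_{01}\to4\sqrt\pi\,E\{\zeta\Phi(\sqrt2\zeta)\}=\frac4{\sqrt3},\qquad\Sigma_{02}\to4\sqrt\pi\Big\{\int(\Phi')^2-E\Phi'(\sqrt2\zeta)\Big\}=2-\frac{2\sqrt2}{\sqrt3}.$$

*Step 4: the exponent.* Take a sequence $(h,t)$ along which $\Lambda$ approaches the upper limit of its supremum. Pass to a subsequence on which $x$ and $|\vartheta|$ converge in $[0,\infty]$. On $\mathcal A_2$, inserting $\exp\{k(b_1U_1+b_3^\top U_3)\}$ in (15) costs $o(1)$.

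If $x\to0$ or $x\to\infty$, the choice $b_0=0$, $b_1=1$, $b_3=0$ gives $\Lambda\to-\infty$. Otherwise take $b_0=0$, $b_1=x/2$, $b_3=0$. Then (16) yields
$$\Lambda\le\tfrac12\{\log(x^2/2)+1-x^2/2\}+o(1),$$
whose limit is negative unless $x\to\sqrt2$. If $|\vartheta|$ has a nonzero limit, taking $b_3$ to be a small positive multiple of $\vartheta/|\vartheta|$ lowers this bound by a constant.

There remains $(x,\vartheta)\to(\sqrt2,0)$, where $\mathcal A_2$ forces $|U_0-1/2|\ge\delta/2$. Split according to the sign of $U_0-1/2$, and give $b_0$ that sign. Inserting $\exp[k\{b_0(U_0-1/2)-|b_0|\delta/2\}]\ge1$ bounds the limiting exponent by
$$b_0\Big(-\frac32-\frac12+\frac1{\sqrt2}\cdot\frac4{\sqrt3}+2-\frac{2\sqrt2}{\sqrt3}\Big)-\frac{|b_0|\delta}2+Cb_0^2.$$
The expression in parentheses is zero, so the bound is negative for small $|b_0|$. □

PROOF OF LEMMA 3.3. By (10) and (12), it suffices to prove the following for fixed $\vartheta$ and $x>0$:
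$$\sup_{|u|=1}G_u\le\{6(x^2/3)^{1/4}+o_p(1)\}H\sigma_*^2,\qquad G_u=G\{(\sigma_*\vartheta,\sigma_*xu),0\}.\tag{17}$$
Again by (10), we may restrict $u$ to a $\delta$-net $\mathcal U$ with $\log|\mathcal U|\le k\log(3/\delta)$, and let $\delta\to0$ at the end.

Write $G_u=\sum_iX_i(u)$. The summands are independent and centered, with $|X_i(u)|\le C/n$ and $EX_i(u)^2\le Cr/n^2$. For independent centered summands bounded by $b$, the variance of the maximum is at most the largest variance plus $2b$ times the expected maximum (Klein and Rio, 2005). Here that is $O(r/n)=o(r^4)$, so it is enough to bound the expectation.

*Gaussian replacement.* We use Lindeberg's method (cf. Chatterjee, 2005). Replace the maximum by $\beta^{-1}\log\sum_u\exp(\beta G_u)$, with $\beta=Ak/r^2$ and $A$ fixed. The error is at most $r^2\log(3/\delta)/A$. Then replace the $X_i$, one at a time, by Gaussian vectors with the same covariances.

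The third derivative in the direction $X_i$ is at most $8\beta^2$ times the average of $|X_i(u)|^3$ under the current exponential weights. Let $\langle\cdot\rangle$ denote the average under the weights with $X_i$ omitted, which are independent of $X_i$. For $s\in[0,1]$, Jensen's inequality gives
$$\frac{\langle|X_i|^3\exp(s\beta X_i)\rangle}{\langle\exp(s\beta X_i)\rangle}\le\langle|X_i|^3\exp(s\beta X_i)\rangle\langle\exp(-s\beta X_i)\rangle.$$
Since $\beta/n\to0$, the right side has mean $O(r/n^3)$ for both types of summand. The total replacement error is $O(\beta^2r/n^2)=O(A^2r^3)$. Letting $n\to\infty$ and then $A\to\infty$, we may treat $G_u$ as Gaussian.

Integrating out $S_d$ gives, uniformly in $u$ and $u'$,
$$\operatorname{var}(G_u-G_{u'})\le\{1+o(1)\}\,\omega(2/\pi)^{1/2}\sigma_*x|u-u'|.$$
Let $\mathbb B$ be the centered Gaussian process on the unit sphere with covariance $\xi(u^\top u')$, where $\xi(s)=\sqrt2-(2-2s)^{1/2}$. The power series of $\xi$ has nonnegative coefficients, and the increments of $\mathbb B$ have variance $2|u-u'|$. By the Sudakov–Fernique inequality,
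$$E\max_{\mathcal U}G_u\le\{1+o(1)\}\{\omega(2\pi)^{-1/2}\sigma_*x\}^{1/2}E\sup\mathbb B+o(r^2).\tag{18}$$

*Ground state bound.* We use the following consequence of Chen and Sen (2017, theorem 1). Let $\tilde\xi$ be a polynomial with nonnegative coefficients and $\tilde\xi(0)=0$. Let $\tilde{\mathbb B}$ be the centered Gaussian process with covariance $\tilde\xi(u^\top u')$ on the unit sphere of $\mathbb R^p$. For every continuous, positive, nonincreasing and concave $z$ on $[0,1]$,
$$\limsup_{p\to\infty}p^{-1/2}E\sup\tilde{\mathbb B}\le\frac12\Big\{\tilde\xi'(0)z(0)+\int_0^1\Big(\tilde\xi''z+\frac1z\Big)\Big\}.\tag{19}$$
In their notation, $z(s)=L-\int_0^s\alpha$. By rotation invariance, the random linear term is asymptotically an external field of squared strength $\tilde\xi'(0)$.

Apply (19) to a truncation of the series of $\xi$, with $z(s)=\{2-2\max(s,2/3)\}^{3/4}$ plus a positive constant tending to 0. Since $\xi'(s)=(2-2s)^{-1/2}$ and $\xi''(s)=(2-2s)^{-3/2}$, the right side is at most
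$$\frac12\Big\{\xi'(2/3)(2/3)^{3/4}+(2/3)^{1/4}+2\int_{2/3}^1(2-2s)^{-3/4}ds\Big\}=3(2/3)^{1/4}.$$
The omitted part of $\mathbb B$ has arbitrarily small variance, and its increments have variance at most $2|u-u'|$. By Dudley's entropy bound, its expected supremum is an arbitrarily small multiple of $p^{1/2}$. Hence $E\sup\mathbb B\le\{3(2/3)^{1/4}+o(1)\}k^{1/2}$. Since $k\omega(2\pi)^{-1/2}=2^{3/2}H^2\sigma_*^3$, (18) gives (17). □

PROOF OF THEOREM 3.4. All estimates used here are uniform in $h$, and hence over runs.

First, a run stays in $\mathcal B$. On $\mathcal K$ we have $|\partial_\sigma\hat\phi_\sigma|\le C(\sigma+\Delta_\sigma)$, whose integral over $[\sigma_N,\sigma_0]$ is $o(1)$. Changes of bandwidth thus lower the objective by $o(1)$ in total, and the updates never lower it. By induction and Lemma A.1(i), each iterate satisfies $\phi(\theta,|a|^2+\sigma_j^2)\ge\phi_0+\delta_0/2$. Compactness and $\sigma_0\to0$ then give $h_j\in\mathcal B$.

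Let $j_*$ be the first index with $\sigma_{j_*}\le\sigma_*$. By Lemma 3.2,
$$\hat\phi_{\sigma_{j_*}}(h_{j_*})=\hat\phi(\eta)+\{1/2+o_p(1)\}H\sigma_*^2.\tag{20}$$
The preceding argument now gives $\phi(h_j)=\phi(\eta)-o_p(1)$, and so $h_j=o_p(1)$, uniformly in $j\ge j_*$. Therefore $\hat J=\{1+o_p(1)\}J(\sigma_j)$ at these iterates.

For $\sigma\le\sigma_*$, Lemma A.1(ii) gives $|\partial_\sigma^2\hat\phi_\sigma|\le CJ(\sigma)(\log n)^{1/2}$, whereas $\sigma_j-\sigma_{j+1}=\sigma_j/\log n$. Taylor's formula with (1)–(3) yields
$$\hat\phi_{\sigma_{j+1}}(h_{j+1})-\hat\phi_{\sigma_j}(h_j)\ge\sigma_j(\sigma_j-\sigma_{j+1})[y-o_p\{J(\sigma_j)\}]\ge\{2-o_p(1)\}\sigma_jJ(\sigma_j)(\sigma_j-\sigma_{j+1}).$$
Summing, for $j_*\le j\le l\le N$,
$$\hat\phi_{\sigma_l}(h_l)-\hat\phi_{\sigma_j}(h_j)\ge4H\sigma_*^{3/2}(\sigma_j^{1/2}-\sigma_l^{1/2})-o_p(r^2).\tag{21}$$
Since $\sigma_N=o(\sigma_*)$, (20) and (21) give
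$$\hat\phi_{\sigma_N}(h_N)\ge\hat\phi(\eta)+\{9/2-o_p(1)\}H\sigma_*^2.$$
By Lemma A.2, $h_N=O_p(r)$ and the same lower bound holds for $\hat\phi(h_N)$. Likewise $\hat\eta=O_p(r)$.

With $s=\{|a|^2/(3\sigma_*^2)\}^{1/4}$, the upper bound of Lemma 3.3 is
$$(6s-3s^4/2)H\sigma_*^2-\theta^\top\Gamma\theta/2+o_p(r^2).$$
Its leading part has maximum $9H\sigma_*^2/2$, attained only at $s=1$ and $\theta=0$. This proves (4) and the first part of (5). It also forces $|a|^2=\{3+o_p(1)\}\sigma_*^2$ and $\theta=o_p(r)$ at both $h_N$ and $\hat\eta$, which proves the second part.

For (6), apply (21) from $j_*$ to $j$ for the lower bound, and from $j$ to $N$ for the upper bound. Finally, global maximizers of the $\hat\phi_{\sigma_j}$ exist with probability tending to 1, by Lemma A.1(i) and compactness. They themselves form a run, so (6) holds for the maxima too. □

## APPENDIX C: PROOFS OF RESULTS IN SECTION 4

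PROOF OF PROPOSITION 4.1. In the original coordinates, the second and third derivatives on $\mathcal K$ are at most $n^{C_1+3}\le1/\varepsilon$. A gradient step from a point of $\mathcal B$ therefore gains at least $\varepsilon^3/2$, and an eigenvector step gains at least $\varepsilon^5/3$. Since all steps increase the objective, the first part of the proof of Theorem 3.4 keeps them in $\mathcal B$. The objective lies in $[0,1]$, so each stage has at most $3\varepsilon^{-5}$ steps. □

PROOF OF COROLLARY 4.2. The objective is now $\hat L_\sigma$ itself. Translate its population maximizer to the origin, where stationarity in $t$ gives $\lambda=f_1(0)/f_0(0)$. Regard $t$ as a further coordinate of $\theta$, with the constant $-1$ as the corresponding coordinate of $T$.

Then (2) holds with $\hat\lambda=\lambda$ and $\hat\tau_\sigma=0$. The bound (8) and the required derivatives of $L$ at the origin are unchanged. The condition $\nabla_\theta F_d=0$ served only to remove $\hat\tau_\sigma$ and $\hat\lambda-\lambda$, so it is not needed. The limits $\Sigma_{13},\Sigma_{23}\to0$ hold for the added coordinate because $E\zeta=0$ and $\int\Phi'\Phi''=0$. The preceding proofs thus apply with $q+1$ in place of $q$ and without the sum over $t$. □

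PROOF OF PROPOSITION 4.3. Put $G_n(z)=r^{-2}G(rz)$ for $z=(u,t)$, and use the norm $\sup_z|g(z)|/(1+|z|)$. The Lindeberg theorem gives convergence of finite-dimensional distributions. Tightness follows from (10) and the summation leading to (11). So $G_n$ converges weakly to a centered Gaussian element $\mathbb G$ of the space of continuous functions that are $o(|z|)$. This limit is the integral of
$$I(s+u^\top v\le t)-I(s\le0)$$
against a white noise in $(s,v)$ whose intensity has a positive density.

Suppose that $\int\mathbb G\,d\nu=0$ almost surely, for a signed measure with $\int(1+|z|)\,d|\nu|<\infty$. Subtract from $\nu$ a point mass of size $\nu(\mathbb R^k)$ at the origin. The result vanishes on almost every halfspace, and hence is zero. By the Hahn–Banach theorem, the support of $\mathbb G$ contains every compactly supported continuous $g$ with $g(0)=0$.

Choose $0\le g\le5$ supported in $\{2\le Q(u)\le4,\ |t|\le0.1\}$, with $g(u_0,0)=5$ at a point where $Q(u_0)=3$. For any fixed distance, $G_n$ is within that distance of $g$ with probability bounded away from 0. By (12), the rescaled objective at $\sigma=sr$ is then close on compact sets, up to a constant, to
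$$\int g(u,se)\,d\Phi(e)-Q(u).$$
By Lemma A.2, a sufficiently large compact set contains the global maximizers, except with arbitrarily small probability.

For $s\in[1,2]$ the integral is less than 1, so the global maximizers lie in $\{Q<1\}$. For all $s\in[0,2]$ the integral vanishes on $\{Q\le1\}$, so maximizers over that set are interior. Take global maximizers while $\sigma_j>r$, and maximizers over $\{Q(h/r)\le1\}$ afterwards. This is a run. At $s=0$ the displayed function is at most 0 on $\{Q\le1\}$ and equals 2 at $u_0$. If the chosen distance is small enough, the run therefore misses the maximum by at least $r^2$. □
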